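# The Gain of One More Composition in Nonlinear Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a function $f$ on $[0,1]$, let $\eta_L(f)$ be the exponent of its best approximation rate by ReLU feed-forward neural networks (FNNs) with $L$ hidden layers and width $N\to\infty$. Shen, Yang, and Zhang showed that a second hidden layer doubles this exponent for every $f$. We ask how much each later layer can gain for an individual function. Sawtooth functions gain the factor $(L+1)/L$, which suggests diminishing returns. We prove that the largest gain does not diminish:
$$\max_f\ \frac{\eta_{L+1}(f)}{\eta_L(f)}=\frac32\qquad\text{for every }L\ge2,$$
in every $L^p$-norm with $1\le p\le\infty$.

Behind this identity is a sharp depth hierarchy on the line. Removing one hidden layer from a network of width $N$ with at least three hidden layers costs width $\Theta(N^{3/2})$ in the worst case. The weights are unrestricted and the constants do not depend on the depth. We also show that the rate of a single Hölder continuous function can stay unchanged over arbitrarily many consecutive depths and then jump by the full factor $3/2$.

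**Key words.** Deep Neural Networks, ReLU Activation Function, Nonlinear Approximation, Function Composition, Depth Separation, Sign Patterns.

## 1. Introduction

In nonlinear approximation [4], the approximant is adapted to the target, and each target has its own rate of convergence. When approximants are built from compositions, a target has a whole sequence of rates, one for each number of compositions.

Shen, Yang, and Zhang [12] proved two kinds of statements about this sequence. The first holds for every function on $[0,1]$: a rate $\mathcal O(N^{-\eta})$ with one hidden layer becomes $\mathcal O(N^{-2\eta})$ with two. The second concerns the worst case in a Hölder class, whose exponent stops improving after two hidden layers in one variable and after three in general. The second statement leaves open what later layers can do for a particular function.

### 1.1. Problem Statement

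Let $\mathcal D_L(N)$ be the set of univariate functions computed by ReLU FNNs with $L$ hidden layers, at most $N$ neurons in each, and arbitrary real weights. Fix $p\in[1,\infty]$. For $f\in L^p([0,1])$, put
$$\varepsilon_{L,f}(N)=\inf_{\phi\in\mathcal D_L(N)}\|f-\phi\|_{L^p([0,1])},\qquad \eta_L(f)=\sup\{\eta\ge0:\ \varepsilon_{L,f}(N)=\mathcal O(N^{-\eta})\}.$$
We study two questions.

1. What is the largest gain of one more composition,
$$\Gamma_L=\sup\{\eta_{L+1}(f)/\eta_L(f):\ 0<\eta_L(f)<\infty\},$$
and does it tend to $1$ as $L\to\infty$?
2. If one more composition does not improve the rate of $f$, can a later one improve it?

### 1.2. Related work and contribution

With unlimited width, one hidden layer represents every univariate ReLU network, and two hidden layers suffice in any dimension [2]. The value of a layer is therefore measured by the width that it saves.

In one variable, the known separations between depths count linear pieces. A function in $\mathcal D_L(N)$ has at most $(N+1)^L$ pieces, and sawtooth functions attain this order. This argument underlies the separations of Telgarsky [13] and Arora et al. [1], and the inverse estimates of Gribonval et al. [6]. It shows that removing one of $L+1$ layers can require width of order $N^{(L+1)/L}$, and that $\Gamma_L\ge(L+1)/L$. In the other direction, two hidden layers of width $\mathcal O(N)$ produce all linear splines with $N^2$ pieces [3, 12]. Together these facts give $\Gamma_1=2$ and $\Gamma_2=3/2$. For $L\ge3$ we know of no earlier lower bound above $(L+1)/L$.

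| $L$ | $1$ | $2$ | $3$ | $4$ | $L\to\infty$ |
|---|---|---|---|---|---|
| lower bound from counting pieces | $2$ | $3/2$ | $4/3$ | $5/4$ | $1$ |
| value of $\Gamma_L$ | $2$ | $3/2$ | $\mathbf{3/2}$ | $\mathbf{3/2}$ | $\mathbf{3/2}$ |

First, we show that for $L\ge2$, width $\mathcal O(N^{3/2})$ always suffices to pass from $L+1$ layers to $L$ (Theorem 3.1). This is the easier half. It uses a vector-valued form of the spline constructions in [3, 12].

Second, we prove the matching lower bound at every depth (Theorem 3.3). We construct a $[0,1]$-valued function in $\mathcal D_{L+1}(3N)$ that no member of $\mathcal D_L(10^{-3}N^{3/2})$ approximates uniformly better than a constant does. For $L\ge3$ and large $N$, the competing networks can have far more pieces and far more parameters than this function.

Finally, we construct functions with prescribed rates on long ranges of depths (Theorem 3.5). This gives $\Gamma_L=3/2$ for all $L\ge2$ and a positive answer to the second question.

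The closest lower bound technique is that of Safran [10], who separates all adjacent depths exponentially as the input dimension grows, building on [11]. There, one layer makes so many small copies of a hard function that the competitor's first layer misses most of them and can be discarded on those copies. We also use nested copies and proceed layer by layer. On the line, however, a layer of width $N$ makes only $\mathcal O(N)$ copies, and a wider competitor can cut every one of them. We instead bound *how many* neurons cut a typical copy, and show that this bound passes from each layer to the next.

Three further ideas are borrowed. The dependence of each level of copies on the previous level is modeled on pointer chasing [8]. The sampling of a few rows of a weight matrix resembles cell sampling for data structures [7, 9]. Unbounded weights are handled by counting sign patterns [5, 14].

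### 1.3. Organization

Section 2 fixes notation, defines the hard functions, and proves the lemmas. Section 3 contains the main theorems. Section 4 discusses what remains open.

## 2. Preliminaries

### 2.1. Notations

- $[N]=\{1,\dots,N\}$. The standard basis of $\mathbb R^N$ is $\boldsymbol e_1,\dots,\boldsymbol e_N$, and $\boldsymbol 1$ is the vector of ones.
- $\sigma(x)=\max\{0,x\}$. The function $\Lambda(z)=\sigma(z)-2\sigma(z-1)+\sigma(z-2)$ is the tent of height $1$ on $[0,2]$.
- CPL means continuous and piecewise linear with finitely many pieces. A *break point* is an interior point where the slope changes.
- A function $g$ *crosses* $[x,x']$ if $g(x)g(x')<0$. If $g$ is affine on an interval and does not cross it, then $\sigma(g)$ is affine there.
- $\|\cdot\|_p$ is the norm of $L^p([0,1])$, and $1/\infty=0$. We write $X\asymp Y$ if $X/Y$ lies between two positive constants independent of $N$.
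- The width bound in $\mathcal D_L(N)$ may be any real number $N\ge1$. Members of $\mathcal D_L(N)$ are compared on $[0,1]$ unless stated otherwise.
- $\delta=10^{-3}$ throughout.

We use the following standard facts. We have $\mathcal D_L(N)\subseteq\mathcal D_{L+1}(N)$, because $\sigma\circ\sigma=\sigma$, and $\mathcal D_L(N)+\mathcal D_L(N')\subseteq\mathcal D_L(N+N')$. Affine changes of the input or output preserve the architecture. Finally, there is a partition of $[0,1]$ into at most $(N+1)^l$ intervals on which all outputs of the first $l$ layers are affine, since each layer cuts each existing interval at most $N$ times.

### 2.2. Lemmas

The first lemma represents several splines at once with two hidden layers. Its mechanism is that of [12, Lemma 2.2] and [3, Section 3].

**Lemma 2.1.** *Let $m,n,b\in\mathbb N^+$, and let $[0,1]$ be partitioned into at most $mn$ intervals. Let $f_1,\dots,f_r$ be CPL functions with $f_i(0)=0$, each having at most $b$ break points in the interior of each interval. Then there is a set $\Theta\subset[0,1)$ with $|\Theta|\le m+1$ such that*
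$$f_i=\sum_{j=1}^{2(b+1)n}\big(\sigma(s^+_{ij})-\sigma(s^-_{ij})\big)\quad\text{on }[0,1],\qquad i\in[r],$$
*where all $s^\pm_{ij}$ lie in $\mathcal S=\operatorname{span}\{\sigma(x-\theta):\theta\in\Theta\}$. In particular, two hidden layers of widths $m+1$ and $4(b+1)nr$ compute $(f_1,\dots,f_r)$.*

*Proof.* **Step 1: Choose the grid.** Group consecutive intervals into at most $m$ cells of at most $n$ intervals each. Split the first cell at a point to the left of all break points of all $f_i$. Let $\Theta$ be the set of left endpoints of the resulting cells. Then $\mathcal S$ consists of all CPL functions that vanish at $0$ and have break points only in $\Theta$. Each $f_i$ has at most $(b+1)n-1$ break points inside each cell, and none inside the first.

**Step 2: Sort the break points.** Fix $i$. Classify the break points of $f_i$ outside $\Theta$ by the sign of the slope jump, the parity of the cell index, and the rank of the point within its cell. There are at most $2(b+1)n-2$ classes of each sign. The points $\xi_1<\dots<\xi_h$ of one class lie in pairwise disjoint closed cells $C_1,\dots,C_h$, none of which contains $0$. Let $\kappa_1,\dots,\kappa_h$ be the absolute values of their slope jumps.

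**Step 3: Use one neuron for each class.** Set $s(0)=0$ and $s(x)=(-1)^\nu\kappa_\nu(x-\xi_\nu)$ on $C_\nu$. Extend $s$ affinely across the gaps, and by a constant to the right of $C_h$. Then $s\in\mathcal S$. Its values at the right end of $C_\nu$ and at the left end of $C_{\nu+1}$ have the same sign, so it changes sign only at the points $\xi_\nu$. Hence $\sigma(s)$ has slope jump $\kappa_\nu$ at $\xi_\nu$, and its other break points lie in $\Theta$.

Subtract $\pm\sigma(s)$ from $f_i$ for every class, with the sign of that class. The remainder $s_0$ lies in $\mathcal S$ and equals $\sigma(s_0)-\sigma(-s_0)$. Unused terms of the sum are set to zero. ∎

Next we define the hard functions. Let $N\ge2$ and $\rho=1/(4N^2)$. Call the $N^2$ points $\frac12+2\rho i$, $0\le i<N^2$, *candidates*. Divide them into consecutive groups $X_1,\dots,X_N$ of $N$ points each. For distinct candidates $\tau$, the intervals $[\tau,(1+2\rho)\tau]$ are disjoint subsets of $[\frac12,1)$. Write
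$$I(\tau)=[\tau,(1+\rho)\tau].$$

A *table* is an array $(t_{ac})_{a,c\in[N]}$ with $t_{ac}\in X_c$. Given a table, define $T,T_*:\mathbb R^N\to\mathbb R^N$ by
$$T(\boldsymbol u)_c=\Lambda(z_c(\boldsymbol u)),\qquad z_c(\boldsymbol u)=\frac1\rho\Big(\sum_{a=1}^N\frac{u_a}{t_{ac}}-1\Big),$$
$$T_*(\boldsymbol u)_c=\Lambda\big(2N\boldsymbol 1^\top\boldsymbol u-2(c-1)\big).$$
For $L\ge1$, let $T^L$ be the $L$-fold composition of $T$, and set
$$F_{L,N}(x)=\boldsymbol 1^\top\,T_*\circ T^L(x\boldsymbol e_1),\qquad x\in\mathbb R. \tag{2.1}$$

To describe this function, consider the star $\Omega=\{y\boldsymbol e_a:y\in[0,1],\ a\in[N]\}$, which has $N$ legs. The $c$-th coordinate of $T(y\boldsymbol e_a)$ is a tent in $y$ supported on $[t_{ac},(1+2\rho)t_{ac}]$. These supports are disjoint as $c$ varies. Thus $T(y\boldsymbol e_a)\in\Omega$ for all $y\in\mathbb R$, and $T(\boldsymbol 0)=T_*(\boldsymbol 0)=\boldsymbol 0$. With $\lambda_{ac}(y)=t_{ac}(1+\rho y)$, we have
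$$T(\lambda_{ac}(y)\boldsymbol e_a)=y\boldsymbol e_c,\qquad y\in[0,1]. \tag{2.2}$$
So $T$ stretches the interval $I(t_{ac})$ of leg $a$ onto the whole of leg $c$. On every leg, $\boldsymbol 1^\top T_*$ is the sawtooth with $N$ teeth,
$$G(y)=\sum_{i=0}^{N-1}\Lambda(2Ny-2i).$$

**Lemma 2.2.** *For every table and every $L\ge1$:*

1. *$F_{L,N}$ takes values in $[0,1]$, vanishes outside $(\frac12,1)$, and has Lipschitz constant at most $2N(8N^2)^L$. Moreover, $\|F_{L,N}\|_p\le(2N)^{-L/p}$.*
2. *$F_{L,N}\in\mathcal D_{L+1}(3N)$.*
3. *$F_{L,N}\in\mathcal D_K(32N^{3/2})$ for every integer $K\ge2(L+1)/3$.*

*The representations in (2) and (3) hold on all of $\mathbb R$.*

*Proof.* **Step 1: Parts (1) and (2).** The range and the support follow from the description above. On each nonconstant piece, $F_{L,N}$ is a composition of $L$ affine maps with slopes of size at most $2/\rho$ and one with slope of size $2N$. This gives the Lipschitz bound.

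On each leg, $T$ vanishes outside $2N$ intervals of length at most $\rho$, each of which is mapped affinely onto a leg. By induction, the part of a leg where $T^L\neq\boldsymbol 0$ has measure at most $(2N\rho)^L=(2N)^{-L}$. This gives the norm bound.

Part (2) holds because $T$ and $T_*$ each need one hidden layer of width $3N$.

**Step 2: Compute three maps with two layers.** Let $H\in\{T,T_*\}$. For $c\in[N]$, put $\Psi_c(v)=H(T(v\boldsymbol e_c))$ on $[0,1]$, so that $\Psi_c(0)=\boldsymbol 0$. The map $v\mapsto T(v\boldsymbol e_c)$ is affine on each of $3N+1$ intervals. On each of these, every coordinate of $\Psi_c$ has at most three break points.

Apply Lemma 2.1 to $\Psi_c$ with $n=\lceil\sqrt N\rceil$, $m=4n$, and $b=3$. This gives a set $\Theta_c$ and functions $s^\pm_{cij}$ that vanish at $0$.

Suppose that $\boldsymbol v=T(\boldsymbol u)\in\Omega$. At most one coordinate of $\boldsymbol v$ is nonzero, so
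$$H(T(\boldsymbol v))_i=\sum_{j=1}^{8n}\Big[\sigma\Big(\sum_c s^+_{cij}(v_c)\Big)-\sigma\Big(\sum_c s^-_{cij}(v_c)\Big)\Big].$$
The inner sums are linear combinations of the functions
$$\sigma(v_c-\theta)=\sigma(z_c-\theta)-2\sigma(z_c-1)+\sigma(z_c-2+\theta),\qquad c\in[N],\ \theta\in\Theta_c,$$
where $z_c=z_c(\boldsymbol u)$ is affine in $\boldsymbol u$. Hence, whenever $T(\boldsymbol u)\in\Omega$, two hidden layers of widths $3N(4n+1)$ and $16nN$ compute $H\circ T\circ T(\boldsymbol u)$. Both widths are at most $32N^{3/2}$.

**Step 3: Part (3).** Write $L+1=3q+r$ with $r\in\{0,1,2\}$. Implement the first $r$ maps in (2.1) separately and the others in groups of three. Step 2 applies because $T^l(x\boldsymbol e_1)\in\Omega$ for all $l\ge1$ and $x\in\mathbb R$. The number of layers is $2q+r=\lceil2(L+1)/3\rceil$. ∎

To choose the table, we use a known consequence of Warren's theorem [14].

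**Lemma 2.3** ([5, Corollary 2.1]). *If $R\ge P$, then $R$ real polynomials of degree at most $D\ge1$ in $P$ variables attain at most $(8eDR/P)^P$ sign vectors in $\{-,0,+\}^R$.*

The next lemma is the core of the lower bound. It describes one layer of a competing network on $N$ different intervals, indexed by $a$. Everything may depend on $a$ except the weight matrix.

**Lemma 2.4.** *There is an absolute constant $N_0$ such that, for every $N\ge N_0$, some table has the following property. Let $M=\lfloor\delta N^{3/2}\rfloor$ and $\boldsymbol V\in\mathbb R^{M\times M}$, and let*
$$g_{a,j}=r_{a,j}+\sum_{q\in S_a}\boldsymbol V(j,q)\,\sigma(\ell_{a,q}),\qquad a\in[N],\ j\in[M], \tag{2.3}$$
*where $S_a\subseteq[M]$, $|S_a|\le\delta N$, and $r_{a,j},\ell_{a,q}$ are arbitrary affine functions on $[0,1]$. Call $(a,c)$ heavy if more than $\delta N$ of the functions $g_{a,1},\dots,g_{a,M}$ cross $I(t_{ac})$. Then at most $N^2/10$ pairs are heavy.*

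*Proof.* The matrix $\boldsymbol V$ has far more entries than the table, so we first discard most of its rows. Put $k=\lceil\sqrt N\rceil$, $Q=\lfloor\delta N\rfloor$, and $s=\lceil N^2/20\rceil$. All estimates below hold once $N$ exceeds an absolute constant.

**Step 1: Reduce to $k$ rows.** A *short system* is an array of the form (2.3) with $j\in[k]$ and $\boldsymbol V\in\mathbb R^{k\times M}$. It *hits* $(a,c)$ if some $g_{a,j}$ crosses $I(t_{ac})$.

Suppose that a system (2.3) has more than $N^2/10$ heavy pairs. Draw $k$ indices $j$ independently and uniformly from $[M]$. The resulting short system misses a given heavy pair with probability at most
$$(1-\delta N/M)^k\le e^{-k/\sqrt N}<\tfrac12.$$
By averaging, some short system hits at least $s$ pairs. It therefore suffices to find a table for which no short system hits $s$ pairs.

**Step 2: Count the sign patterns of short systems.** Let $E$ be the set of the $2N^2$ endpoints of the intervals $I(\tau)$, over all candidates $\tau$. The *pattern* of a short system is the vector
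$$\big(\operatorname{sign}g_{a,j}(y)\big)_{a\in[N],\,j\in[k],\,y\in E}.$$
The set of possible patterns does not depend on the table.

We may assume $|S_a|=Q$, by adding terms with $\ell_{a,q}=0$. Fix the sets $S_a$ and, for each $q\in S_a$, the set $\{y\in E:\ell_{a,q}(y)>0\}$. The latter is an initial or final segment of $E$, so it has at most $4N^2$ possibilities. The total number of these choices is at most
$$(4N^2M)^{NQ}\le N^{4\delta N^2}.$$

Once they are fixed, the $R=2N^3k$ values $g_{a,j}(y)$ are polynomials of degree at most two in the entries of $\boldsymbol V$ and the coefficients of the affine functions. The number of variables is
$$P=kM+2Nk+2NQ,\qquad\text{so that}\qquad \delta N^2\le P\le4\delta N^2\le R.$$
By Lemma 2.3, these polynomials have at most
$$(16eR/P)^P\le(32eNk/\delta)^P\le N^{8\delta N^2}$$
sign vectors. Altogether there are at most $N^{12\delta N^2}$ patterns.

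**Step 3: Choose the table at random.** Choose the entries $t_{ac}\in X_c$ independently and uniformly. Fix a possible pattern. Call a candidate $\tau$ *marked for $a$* if, according to this pattern, some $g_{a,j}$ crosses $I(\tau)$. A short system with this pattern hits $(a,c)$ exactly when $t_{ac}$ is marked for $a$.

Each $g_{a,j}$ has at most $Q+1\le N$ linear pieces. It therefore changes sign at most $N$ times, and crosses at most $N$ of the disjoint intervals $I(\tau)$. So at most $kN$ candidates are marked for each $a$.

Let $\pi_{ac}$ be the probability that $t_{ac}$ is marked for $a$. The groups $X_c$ are disjoint and have $N$ elements, so $\sum_{a,c}\pi_{ac}\le kN$. By independence and a union bound over sets of $s$ pairs, the probability of at least $s$ hits is at most
$$\frac{(kN)^s}{s!}\le\Big(\frac{ekN}{s}\Big)^s\le\Big(\frac{40e}{\sqrt N}\Big)^s\le N^{-s/3}\le N^{-N^2/60}.$$
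Summing over all patterns gives at most $N^{(12\delta-1/60)N^2}$. This is less than $1$, because $12\delta=0.012<1/60$. Hence the required table exists. ∎

From now on, for $N\ge N_0$, the functions $F_{L,N}$ are built from a table given by Lemma 2.4. The same table serves for all $L$.

## 3. Main Results

We first show how much width suffices to remove layers, and then that the bound for one layer cannot be improved. After that we pass from networks to the rates of individual functions.

### 3.1. Quantitative Achievable Depth Reduction

**Theorem 3.1.** *For all $L\ge2$ and $k,N\in\mathbb N^+$,*
$$\mathcal D_{L+k}(N)\subseteq\mathcal D_L\big(16(N+1)^{1+k/2}\big).$$

*Proof.* Take a network in $\mathcal D_{L+k}(N)$, and let $f_1,\dots,f_r$, $r\le N$, be the outputs of its hidden layer $k+2$. The inputs of this layer are affine on each interval of a partition of $[0,1]$ into at most $(N+1)^{k+1}$ intervals. Each $f_i$ thus has at most one break point inside each interval.

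Apply Lemma 2.1 to the functions $f_i-f_i(0)$ with
$$b=1,\qquad m=\lceil(N+1)^{1+k/2}\rceil,\qquad n=\lceil(N+1)^{k/2}\rceil.$$
This replaces the first $k+2$ layers by two layers of widths $m+1$ and $8nN$. Both are at most $16(N+1)^{1+k/2}$. The constants $f_i(0)$ and the final linear combinations are absorbed into the next affine map, and the remaining $L-2$ hidden layers are kept. ∎

Consequently $\varepsilon_{L,f}\big(16(N+1)^{1+k/2}\big)\le\varepsilon_{L+k,f}(N)$ for every $f$. Since the errors are nonincreasing in the width, we obtain the following bound.

**Corollary 3.2.** *For every $f\in L^p([0,1])$, $L\ge2$, and $k\ge1$, we have $\eta_{L+k}(f)\le(1+k/2)\,\eta_L(f)$. In particular, $\Gamma_L\le3/2$.*

### 3.2. Unachievable Depth Reduction

The construction above widens only two layers. One might expect that a deep network could spread the work of the missing layer over all its layers, each being only slightly wider. The next theorem rules this out.

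**Theorem 3.3.** *Let $N\ge N_0$ and $L\ge1$. Every $\phi\in\mathcal D_L(\delta N^{3/2})$ satisfies*
$$\|F_{L,N}-\phi\|_{L^\infty([1/2,1])}\ge\tfrac12$$
*and, for $1\le p\le\infty$,*
$$\|F_{L,N}-\phi\|_{L^p([1/2,1])}\ \ge\ \tfrac18(32N)^{-L/p}\ \ge\ \tfrac18\,16^{-L/p}\,\|F_{L,N}\|_p. \tag{3.1}$$

*Proof.* By adding zero neurons, assume that every hidden layer of $\phi$ has width $M=\lfloor\delta N^{3/2}\rfloor$. Let $\boldsymbol W_l$ be the weight matrix of layer $l$. Let $h_{l,j}(x)$ be the input of its $j$-th neuron, so that the output is $\sigma(h_{l,j}(x))$.

**Step 1: Set up a tree of intervals.** For a word $w=a_1\cdots a_l\in[N]^l$, put
$$\psi_w=\lambda_{1a_1}\circ\lambda_{a_1a_2}\circ\dots\circ\lambda_{a_{l-1}a_l},\qquad I_w=\psi_w([0,1])\subset[\tfrac12,1].$$
The *children* of $w$ are the words $wa$ with $a\in[N]$. Their intervals are disjoint subsets of $I_w$. For the empty word we take $I_\varnothing=[0,1]$. We have
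$$I_{wac}=\psi_{wa}\big(I(t_{ac})\big),\qquad |I_w|\ge(\rho/2)^l=(8N^2)^{-l}. \tag{3.2}$$
Repeated use of (2.2) gives
$$F_{L,N}\circ\psi_w=G\quad\text{on }[0,1],\qquad w\in[N]^L. \tag{3.3}$$

Call a word $w$ of length $l\in[L]$ *calm* if both of the following hold:

- (i) all outputs of layers $1,\dots,l-1$ are affine on $I_w$, so that every $h_{l,j}$ is affine there;
- (ii) at most $\delta N$ of the functions $h_{l,1},\dots,h_{l,M}$ cross $I_w$.

Call a word of length at most $L-1$ *good* if at least $N/2$ of its children are calm.

**Step 2: The empty word is good.** Condition (i) is vacuous for $l=1$. Each affine function $h_{1,j}$ crosses at most one of the disjoint intervals $I_a$, $a\in[N]$. Hence (ii) fails for at most $M/(\delta N)\le\sqrt N\le N/2$ letters $a$.

**Step 3: A good word of length at most $L-2$ has at least $N/4$ good children.** Let $w$ be such a word, of length $l-1$. Let $A=\{a:wa\text{ is calm}\}$, so that $|A|\ge N/2$.

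For $a\in A$, let $S_a$ be the set of $q$ such that $h_{l,q}$ crosses $I_{wa}$. Then $|S_a|\le\delta N$. For $q\notin S_a$, the output $\sigma(h_{l,q})$ is affine on $I_{wa}$. Therefore, on $[0,1]$,
$$h_{l+1,j}\circ\psi_{wa}=r_{a,j}+\sum_{q\in S_a}\boldsymbol W_{l+1}(j,q)\,\sigma(h_{l,q}\circ\psi_{wa}),$$
where $r_{a,j}$ and $h_{l,q}\circ\psi_{wa}$ are affine. Denote this function by $g_{a,j}$. For $a\notin A$, put $S_a=\varnothing$ and $g_{a,j}=0$. This is a system of the form (2.3) with $\boldsymbol V=\boldsymbol W_{l+1}$.

We count the words $wac$ with $a\in A$ that are not calm.

- If (i) fails, then some $h_{l,q}$ with $q\in S_a$ crosses $I_{wac}$. Each such function is affine on $I_{wa}$, so it crosses at most one child interval. This accounts for at most $\delta N^2$ pairs $(a,c)$.
- If (ii) fails, then $(a,c)$ is heavy, by (3.2). By Lemma 2.4, this accounts for at most $N^2/10$ pairs.

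The total is at most $N^2/8$. A word $wa$ that is not good has more than $N/2$ children that are not calm. So there are at most $N/4$ such letters $a$ in $A$, and at least $N/4$ children of $w$ are good.

**Step 4: Estimate the error.** By Steps 2 and 3, there are at least $(N/4)^{L-1}$ good words of length $L-1$, and hence at least $(N/4)^L$ calm words of length $L$. By (3.2), their disjoint intervals have total length at least $(32N)^{-L}$.

On each such interval, $\phi$ has at most $\delta N$ break points, whereas $F_{L,N}$ consists of $N$ equal teeth by (3.3). Thus $\phi$ is affine on at least half of these teeth. The teeth on which $\phi$ is affine have total length at least $\frac12(32N)^{-L}$.

Rescale one of them to $[0,2]$. The error becomes $\Lambda-\ell$ with $\ell$ affine. Averaging it with its reflection about $1$ gives $\Lambda-\ell(1)$ and does not increase any $L^p$-norm. The values of $\Lambda$ are uniformly distributed on $[0,1]$. So on this tooth the absolute error has maximum at least $\frac12$ and mean at least $\frac14$.

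This proves the uniform bound. For $p<\infty$, Jensen's inequality gives
$$\|F_{L,N}-\phi\|^p_{L^p([1/2,1])}\ge4^{-p}\cdot\tfrac12(32N)^{-L},$$
which implies the first inequality in (3.1). The second follows from Lemma 2.2(1). ∎

The same proof applies if $\phi$ has arbitrary skip connections. By condition (i), their contributions are affine on the intervals considered.

Combining Theorem 3.1 with Theorem 3.3 for $F_{L,\lfloor N/3\rfloor}$ determines the cost of one layer. Small values of $N$ are absorbed into the constants.

**Corollary 3.4.** *Let $M_L(N)$ be the least $M\in\mathbb N^+$ such that $\mathcal D_{L+1}(N)\subseteq\mathcal D_L(M)$. There are absolute constants $c,C>0$ such that*
$$cN^{3/2}\le M_L(N)\le CN^{3/2}\qquad\text{for all }L\ge2,\ N\in\mathbb N^+.$$
*The same holds if $\mathcal D_L(M)$ is replaced by its closure in $L^p([0,1])$.*

### 3.3. Approximation Rates of Individual Functions

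The function $F_{L,N}$ needs width of order $N^{3/2}$ to save a single layer. By Lemma 2.2(3), the same order of width saves about a third of its layers. Its cost is therefore of one order over a long range of depths, and this lets us prescribe rates on such a range.

**Theorem 3.5.** *Let $1\le p\le\infty$. Let $2\le L_1\le L_2$ be integers with $3L_1\ge2(L_2+1)$, and let*
$$0<\beta_{L_1}\le\beta_{L_1+1}\le\dots\le\beta_{L_2}\le\tfrac32\beta_{L_1}.$$
*Then there is $f\in L^p([0,1])$ such that*
$$\varepsilon_{K,f}(N)\asymp N^{-\beta_K}\quad(L_1\le K\le L_2),\qquad \varepsilon_{L_2+1,f}(N)=\mathcal O(N^{-3\beta_{L_1}/2}).$$
*The function $f$ is Hölder continuous if $\frac32\beta_{L_1}>(L_2+1)/p$, which always holds for $p=\infty$. It is Lipschitz continuous if $\beta_{L_1}\ge2(L_2+1)$.*

*Proof.* Constants in this proof may depend on all parameters in the statement.

**Step 1: Construct a function with one jump.** Fix $L\ge2$ and $\gamma>0$. Let $n$ range over the powers of two with $n\ge N_0$, and put
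$$f_{L,\gamma}=\sum_n n^{-\gamma}U_n,\qquad U_n(x)=\frac{F_{L,n}(nx)}{\|F_{L,n}(n\,\cdot)\|_p}.$$
The series converges in $L^p$. Since $U_n$ vanishes outside $(\frac1{2n},\frac1n)$, at most one term is nonzero at each point. We claim that
$$\varepsilon_{K,f_{L,\gamma}}(N)=\mathcal O(N^{-\gamma})\qquad\text{if }K\ge L+1, \tag{3.4}$$
$$\varepsilon_{K,f_{L,\gamma}}(N)\asymp N^{-2\gamma/3}\qquad\text{if }\tfrac23(L+1)\le K\le L. \tag{3.5}$$

For (3.4), keep the terms with $6n\le N$. By Lemma 2.2(2), their sum lies in $\mathcal D_K(N)$. The other terms have total norm $\mathcal O(N^{-\gamma})$.

For the upper bound in (3.5), keep the terms with $64n^{3/2}\le N$ and use Lemma 2.2(3) in the same way.

For the lower bound, take the least admissible $n$ with $\delta n^{3/2}\ge N$, so that $n\asymp N^{2/3}$. On $[\frac1{2n},\frac1n]$ we have $f_{L,\gamma}=n^{-\gamma}U_n$. After rescaling, (3.1) shows that every member of $\mathcal D_K(N)\subseteq\mathcal D_L(N)$ has error at least $\frac18 16^{-L/p}n^{-\gamma}$ on this interval.

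**Step 2: Combine the jumps.** Divide $[0,1]$ into equal intervals indexed by $L=L_1,\dots,L_2$. On the interval with index $L$, place a rescaled copy of $f_{L,3\beta_L/2}$. Let $f$ be the sum of these copies. The approximants in Step 1 vanish outside $[0,1]$, so their rescaled copies can be added, with the width shared equally.

Fix $K\in\{L_1,\dots,L_2\}$.

- If $L\ge K$, then $K\ge L_1\ge\frac23(L+1)$. By (3.5), the copy with index $L$ is approximated with exponent $\beta_L\ge\beta_K$.
- If $L<K$, then by (3.4) it is approximated with exponent $\frac32\beta_L\ge\frac32\beta_{L_1}\ge\beta_K$.

Hence $\varepsilon_{K,f}(N)=\mathcal O(N^{-\beta_K})$. Restricting to the interval with index $K$ and using (3.5) gives the matching lower bound. At depth $L_2+1$, (3.4) applies to every copy and gives $\mathcal O(N^{-3\beta_{L_1}/2})$.

**Step 3: Check the regularity.** Taking $\phi=0$ in (3.1) gives $\|F_{L,n}(n\,\cdot)\|_p\ge c\,n^{-(L+1)/p}$. Put $\gamma'=\gamma-(L+1)/p$. By Lemma 2.2(1), the term $n^{-\gamma}U_n$ has supremum $\mathcal O(n^{-\gamma'})$ and Lipschitz constant $\mathcal O(n^{2L+2-\gamma'})$.

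If $\gamma'>0$, the terms therefore have uniformly bounded Hölder seminorms of order
$$\alpha=\min\{1,\ \gamma'/(2L+2)\}.$$
A difference $f_{L,\gamma}(x)-f_{L,\gamma}(x')$ involves at most two terms, so $f_{L,\gamma}$ is Hölder continuous of order $\alpha$ on $\mathbb R$. For $\gamma=\frac32\beta_L$, the two conditions in the statement give $\gamma'>0$ and $\gamma'\ge2L+2$, respectively. ∎

Taking all exponents equal answers both questions of Section 1.1.

**Corollary 3.6.** *For every $L\ge2$, $\beta>0$, and $p\in[1,\infty]$, there is $f\in L^p([0,1])$ such that*
$$\varepsilon_{K,f}(N)\asymp N^{-\beta}\quad\text{for }\tfrac23(L+1)\le K\le L,\qquad\varepsilon_{L+1,f}(N)\asymp N^{-3\beta/2}.$$
*Consequently $\Gamma_L=3/2$ for every $L\ge2$, and the supremum is attained by a Lipschitz function.*

*Proof.* Apply Theorem 3.5 with $L_1=\lceil2(L+1)/3\rceil$ and $L_2=L$. The lower bound at depth $L+1$ follows from Theorem 3.1, since
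$$\varepsilon_{L+1,f}(N)\ge\varepsilon_{L,f}\big(16(N+1)^{3/2}\big)\ge cN^{-3\beta/2}.$$
Corollary 3.2 gives $\Gamma_L\le3/2$. For $\beta\ge2(L+1)$, the function $f$ is Lipschitz. ∎

For example, there is a Hölder continuous function whose best uniform error has exact order $N^{-2}$ with $20,21,\dots,29$ hidden layers, and exact order $N^{-3}$ with $30$.

### 3.4. Depth and Width in Parallel Computing

In the parallel cost model of [12], the layers are evaluated one after another, while the work inside a layer is shared among cores. It is natural to hope that more width can gradually reduce the number of sequential stages. For a sawtooth this is true: replacing width $N$ by $N^\kappa$ divides the required depth by about $\kappa$.

For $F_{L,N}$ there is a threshold instead. By Lemma 2.2 and Theorem 3.3, the least depth of a network of width $M$ with uniform error below $\frac12$ is
$$\begin{cases}\text{exactly }L+1,&\text{if }3N\le M\le\delta N^{3/2},\\[2pt] \text{at most }\lceil2(L+1)/3\rceil,&\text{if }M\ge32N^{3/2}.\end{cases}$$
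Multiplying the width by a small constant times $\sqrt N$ saves no stage, however large $L$ is. A further constant factor saves about a third of the stages.

## 4. Conclusions

We determined the largest gain of one more composition for univariate ReLU FNNs. The second hidden layer multiplies the approximation exponent by $2$. Every later layer multiplies it by at most $3/2$, and this value is attained at every depth. Moreover, a long run of layers that bring no improvement does not imply that the next one brings none.

Two questions remain. First, for $L\ge3$ and $k\ge2$, the width exponent for passing from $L+k$ layers to $L$ lies between $\max\{3/2,\,1+k/L\}$ and $1+k/2$, and we do not know its value. Second, $F_{L,N}$ is supported on a set of measure at most $(2N)^{-L}$, so for $p<\infty$ Theorem 3.3 gives a constant relative error rather than a constant absolute error. This suffices for all statements about rates. We do not know whether the width $N^{3/2}$ is also necessary for some $[0,1]$-valued target at a fixed absolute accuracy in $L^1([0,1])$.

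## References

[1] R. Arora, A. Basu, P. Mianjy, and A. Mukherjee, *Understanding deep neural networks with rectified linear units*, ICLR, 2018.

[2] F. Brunck, C. Hertrich, K. Ruess, J. Stade, and A. Yehudayoff, *Two ReLU layers is all you need*, arXiv:2610.28587, 2026.

[3] I. Daubechies, R. DeVore, S. Foucart, B. Hanin, and G. Petrova, *Nonlinear approximation and (deep) ReLU networks*, Constr. Approx. 55 (2022), 127–172.

[4] R. DeVore, *Nonlinear approximation*, Acta Numer. 7 (1998), 51–150.

[5] P. Goldberg and M. Jerrum, *Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers*, Machine Learning 18 (1995), 131–148.

[6] R. Gribonval, G. Kutyniok, M. Nielsen, and F. Voigtlaender, *Approximation spaces of deep neural networks*, Constr. Approx. 55 (2022), 259–367.

[7] K. G. Larsen, *Higher cell probe lower bounds for evaluating polynomials*, FOCS, 2012.

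[8] N. Nisan and A. Wigderson, *Rounds in communication complexity revisited*, SIAM J. Comput. 22 (1993), 211–219.

[9] R. Panigrahy, K. Talwar, and U. Wieder, *Lower bounds on near neighbor search via metric expansion*, FOCS, 2010.

[10] I. Safran, *Every layer counts: an exponential $L_2$ depth hierarchy for ReLU networks*, arXiv:2608.23877, 2026.

[11] I. Safran, D. Reichman, and P. Valiant, *How many neurons does it take to approximate the maximum?*, SODA, 2024.

[12] Z. Shen, H. Yang, and S. Zhang, *Nonlinear approximation via compositions*, Neural Networks 119 (2019), 74–84.

[13] M. Telgarsky, *Benefits of depth in neural networks*, COLT, 2016.

[14] H. E. Warren, *Lower bounds for approximation by nonlinear manifolds*, Trans. Amer. Math. Soc. 133 (1968), 167–178.
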